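# A Sharp Trade-off Between Convergence Rate and Noise Gain in Gradient-Free Optimization of Analytic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system must converge to the minimizer of a cost on $\mathbb R^n$ that it can sample only at its own position, under noise bounded by an unknown $\varepsilon$. We consider real-analytic costs with quadratic growth and known bounds, and arbitrary deterministic controllers. We show that exact convergence without noise is compatible with an asymptotic error $O(\gamma(\varepsilon))$ if and only if $\gamma(\varepsilon)/(\varepsilon\ln(1/\varepsilon))\to\infty$. When the logarithm of this ratio varies regularly in $\ln(1/\varepsilon)$ with index less than one, we determine the best convergence rate to first order in its exponent. In particular, the rate $e^{-\lambda k}$ is compatible with the gain $\varepsilon\exp(c\sqrt{\ln(1/\varepsilon)})$ if $c^2>2n\lambda$, and incompatible with it if $c^2<2n\lambda$. The limit holds for controllers with unlimited memory, and finite-dimensional hybrid controllers approach it.

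## 1 Introduction

This paper concerns the speed at which a dynamical system can be driven to the minimizer of an unknown cost when the result must be insensitive to measurement noise. The cost is sampled at the position of the system, so convergence of the system forces all the sample points to converge. Samples taken close together, however, say little about the slope of a noisy cost.

Sampled-data optimizers of this kind have been built from nonlinear programming methods (Teel and Popović, 2001) and from Direct Search along conjugate directions (Mayhew et al., 2007). With continuous measurements, exact convergence has been obtained by letting the dither vanish (Suttner, 2019; Yilmaz et al., 2024).

In Melis et al. (2019), a hybrid Direct Search controller converges exactly by reducing its step size to zero. The authors show that arbitrarily small noise can destabilize algorithms of that class, and they recover robustness by bounding the step size from below. They conclude that asymptotic convergence and robustness must be traded against each other. Their work leaves open whether such a trade-off binds every controller, and what its terms are.

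We answer both questions for deterministic controllers and for analytic costs with quadratic growth and known bounds. Exact convergence costs an unbounded factor in the noise gain, but this factor may grow arbitrarily slowly. Its growth determines the attainable speed. Write the gain as
$$\gamma(\varepsilon)=\varepsilon\,s\,e^{a(s)},\qquad s=\ln(1/\varepsilon),$$
where $\varepsilon s$ is the best order attainable when $\varepsilon$ is known. For the regular profiles $a$ of Definition 1, the best noise-free error bound after $k$ samples is $e^{-a(s)}$, to first order in the exponent, where
$$k=n\int_1^s\frac{d\sigma}{a(\sigma)}.\tag{1}$$
Theorem 1 gives a controller that approaches this rate. Theorem 2 shows that no controller exceeds it, on any cost in the interior of the class.

To our knowledge, no such law was available. The bounds on admissible noise in Risteski and Li (2016), Pasechnyuk-Vilensky et al. (2023) and Loginov et al. (2026) concern a prescribed accuracy of the final output, and they do not require the samples to converge. Van Scoy and Lessard (2021) study speed against robustness for methods that measure gradients. The closest result in spirit is that of Platte et al. (2011), who relate convergence rate and conditioning in the approximation of analytic functions from equispaced samples.

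Several of our tools are classical. Perturbing a function without changing its samples is a standard lower-bound device (Brent et al., 1973). For stable differentiation by interpolation, see Rivlin (1975). Our nested estimates follow the idea of Lepskii (1990). The main new step is Lemma 1, which obtains the factor $n$ in (1) for arbitrary configurations of samples. It is a quantitative version of the exchange argument for matroid partition (Edmonds, 1965), restricted to short chains as in Cunningham (1986).

*Notation*: $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ is the canonical basis, and $\partial_v$ is the derivative along $v$. The Chebyshev polynomial of degree $m$ is $T_m$. For a polynomial $h$, we let $|h|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and $|T_m|_1\le3^m$. We write $u\sim v$ if $u/v\to1$.

## 2 Problem Formulation

Consider a plant $\dot\xi=\varphi(\xi,u)$ with a fixed initial state. The state contains a position $x\in\mathbb R^n$, with $x(0)=0$. As in Melis et al. (2019), a known input steers the position to any chosen point in one sampling period $\tau^\star$. With $x_k:=x(k\tau^\star)$, the measurements are
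$$y_k=f(x_k)+\nu_k,\qquad|\nu_k|\le\varepsilon .$$
A *controller* is any sequence of maps giving $x_{k+1}$ as a function of $y_0,\dots,y_k$. It knows neither $f$ nor $\varepsilon$.

Fix known constants $K\ge1$, $\mu>0$ and $R>0$. The class $\mathcal F$ consists of the smooth $f:\mathbb R^n\to\mathbb R$ such that:

- **(A1)** $|\partial_v^jf(x)|\le K^jj!$ for all $x$, all unit vectors $v$ and all $j\ge2$;
- **(A2)** there is $x^\star$ with $\|x^\star\|\le R$ and $f(x)\ge f(x^\star)+\frac\mu2\|x-x^\star\|^2$ for all $x$.

Saddle points and nonglobal local minima are allowed. We call $f$ *interior* if it satisfies (A1)–(A2) with some $K'<K$, $\mu'>\mu$ and $R'<R$, and we assume that such costs exist. For suitable constants, any given strictly convex quadratic is interior.

The worst asymptotic error of a controller is
$$E(\varepsilon):=\sup_{f\in\mathcal F}\ \sup_{|\nu_k|\le\varepsilon}\ \limsup_{k\to\infty}\|x_k-x^\star\|.$$
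Given $\gamma\ge0$ with $\gamma(0)=0$, the controller *has gain* $\gamma$ if $E(\varepsilon)\le C\gamma(\varepsilon)$ for some $C$ and all small $\varepsilon\ge0$. The case $\varepsilon=0$ is exact convergence.

**Definition 1.** A *profile* is a nondecreasing unbounded $C^1$ function $a:[1,\infty)\to(0,\infty)$ such that $sa'(s)/a(s)\to\beta$ for some $\beta\in[0,1)$. Its gain is
$$\gamma_a(\varepsilon):=\varepsilon\ln(1/\varepsilon)\,e^{a(\ln(1/\varepsilon))}\quad(0<\varepsilon\le1/e),\qquad\gamma_a(0):=0.$$

**Problem 1.** *Given a profile $a$, find the fastest noise-free convergence among controllers with gain $\gamma_a$.*

Let $S$ solve $S'=a(S)$ with $S(0)=1$, and define
$$\ell(t):=a(S(t)),\qquad\Lambda(k):=\ell(k/n),\qquad\theta:=\frac{\beta}{1-\beta}.$$
Thus $\Lambda(k)=a(s)$ when $k$ and $s$ are related by (1). Since $(S/\ell)'=1-Sa'(S)/a(S)\to1-\beta$, we have
$$\frac{t\ell(t)}{S(t)}\to1+\theta,\qquad\frac{t\ell'(t)}{\ell(t)}\to\theta.\tag{2}$$
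Hence $a$, $\ell$ and $S$ vary regularly, with indices $\beta$, $\theta$ and $1+\theta$. For example, $\ell(ct)/\ell(t)\to c^\theta$ locally uniformly in $c>0$, and $\ell(t)=t^{\theta+o(1)}$.

## 3 The Proposed Algorithm

### 3.1 Background

The algorithm uses two sampling operations.

For a *local model*, fix a finite subset $Y$ of the unit ball on which interpolation by polynomials of degree at most five is uniquely solvable. Sample $c+\sigma Y$ and interpolate. Let $G(c,\sigma)$ be the gradient of the interpolant at $c$. Let $H(c,\sigma)$ be its Hessian at $c$, with all eigenvalues below $\mu$ raised to $\mu$.

A *poll* around $c$, of even order $m$ and step size $\Delta$, samples the $nm$ points $c+pe_i$. Here $i=1,\dots,n$, and the *nodes* $p$ are the zeros of $T_m(\cdot/\Delta)$.

### 3.2 Proposed algorithm

A Newton iteration uses a vanishing fraction of the samples to compute an *anchor*. The anchor converges very fast, but we can only bound its asymptotic error by $O(\varepsilon^{2/3})$. Nearly all the samples are spent on polls around the anchor, which measure the gradient there far more reliably. If the polls reveal a nonzero gradient, the system makes one correction and stops.

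Fix a profile $a$ and $\eta\in(0,1)$, and put $\zeta:=\eta/2$. Choose $\chi>1$ and an integer $q\ge0$ such that
$$\chi^\theta<\tfrac32,\qquad(\Gamma\chi^{-1-\theta})^\beta>1-\zeta,\tag{3}$$
where
$$\Gamma:=(1-\zeta)(1+\theta)(1-\chi^{-1})\sum_{i=0}^q\chi^{-i(1+\theta)}.$$
If $\beta=0$, take $\chi=2$ and $q=0$. If $\beta>0$, a choice exists because $\Gamma\chi^{-1-\theta}\to1-\zeta$ when first $q\to\infty$ and then $\chi\to1$.

Let $t_b:=\chi^b$, and let $m_b$ be the least even integer not smaller than $t_b-t_{b-1}$. Set
$$\Delta_b:=e^{-(1-\zeta)\ell(t_b)},\qquad\delta_b:=2K\prod_{i=b-q}^b(K\Delta_i)^{m_i}.$$
The remaining parameters are a small $r_0>0$ and a large integer $b_0$. Put $b_1:=b_0+q$.

> **Alg. 1.** Sample a finite net of the ball of radius $R$, with covering radius at most $\sqrt\mu\,r_0/(2K)$. Let $c$ be a point of the net with the least measurement, and set $r:=r_0$. Then run the following stage for $b=b_0,b_0+1,\dots$
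>
> 1. While $r>\delta_{b+q}^2$: compute $G=G(c,r^{1/4})$ and $H=H(c,r^{1/4})$; replace $c$ by the projection of $c-H^{-1}G$ onto the ball of radius $r$ around $c$; replace $r$ by $r^{6/5}$.
> 2. Poll around $c$ with order $m_b$ and step size $\Delta_b$. If $b<b_1$, go to the next stage.
> 3. For each $i$, interpolate, as a polynomial in the node $p$, the measurements along $e_i$ from the polls $b-q,\dots,b$. Let $D_b\in\mathbb R^n$ collect the derivatives at $p=0$.
> 4. If $b=b_1$, set $g_b:=D_b$. Otherwise let $g_b$ be the projection of $D_b$ onto $g_{b-1}+[-\delta_{b-1},\delta_{b-1}]^n$.
> 5. If $\|g_b\|_\infty>\Delta_b^3$, compute $H=H(c,\Delta_b)$. Move to the projection of $c-H^{-1}g_b$ onto the ball of radius $R$, and remain there.

**Remark 1.** Step 3 treats polls from different stages as if they had the same center. The anchor converges fast enough to justify this, and the reuse of earlier polls yields the sharp constant in (1).

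## 4 Hybrid Controller

Alg. 1 can be implemented in the framework of Goebel et al. (2012), using the timer construction of Melis et al. (2019):
$$\dot\tau=1,\quad\dot x_c=0\qquad(\tau\le\tau^\star),$$
$$\tau^+=0,\quad x_c^+=G_c(x_c,y)\qquad(\tau\ge\tau^\star).$$
At each jump, $G_c$ processes one measurement and selects the next position. The steering input reaches that position during the following flow.

The state $x_c$ has finite dimension. It contains counters, a mode flag, the steering data, the variables $c,r,g$, the best measurement on the net, and the $|Y|$ measurements of one local model. It also contains $q+1$ vectors of partial sums. These suffice for Step 3, because each $D_b$ is a linear combination of measurements with weights known in advance.

## 5 Convergence and Robustness Analysis

**Theorem 1.** *Let $a$ be a profile and $\eta\in(0,1)$. For suitable $r_0$ and $b_0$, there is $C$ such that Alg. 1 satisfies*
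$$\|x_k-x^\star\|\le Ce^{-(1-\eta)\Lambda(k)}+C\gamma_a(\varepsilon)\tag{4}$$
*for all $k\ge0$, all $f\in\mathcal F$, all $\varepsilon\in[0,1/e]$ and all noise sequences bounded by $\varepsilon$.*

The proofs of this theorem and of those in the next section are in the Appendix.

**Remark 2.** Theorem 1 does not conflict with the instability result of Melis et al. (2019). There, noise accumulates through false comparisons. In Alg. 1, the displacements of the anchor have a summable bound that holds for all measurements.

**Remark 3.** If $\beta>0$, Theorem 1 extends to Gevrey costs, for which $j!$ in (A1) is replaced by $(j!)^p$ with a fixed $p>1$. It suffices to multiply $\delta_b$ by the resulting factor $\exp(O(t_b\ln t_b))$ in the interpolation error. This factor is $\exp(o(S(t_b)))$, so (5) below is unchanged.

## 6 About Optimality of the Trade-off

The next result applies to every controller in the sense of Section 2, without restrictions on memory, continuity or computation.

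**Theorem 2.** *Let $a$ be a profile, and suppose that a controller has gain $\gamma_a$. Then, for every interior $f\in\mathcal F$, its noise-free trajectory satisfies*
$$\sup_{i\ge k}\|x_i-x^\star\|\ge e^{-(1+o(1))\Lambda(k)}\qquad(k\to\infty).$$

The proof groups the vectors $x_k-x^\star$ into disjoint bases of $\mathbb R^n$. When one more basis of the required quality cannot be formed, there is a polynomial that is steep at $x^\star$ and small at every sample point. A small multiple of it then moves the minimizer farther than the gain allows. Each basis uses $n$ samples, which accounts for the factor $n$ in (1).

We can also characterize the attainable gains when no rate is prescribed.

**Theorem 3.** *Let $\gamma\ge0$ with $\gamma(0)=0$. A controller with gain $\gamma$ on $\mathcal F$ exists if and only if*
$$\lim_{\varepsilon\downarrow0}\frac{\gamma(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}=\infty .$$
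*If instead the controller may be tuned to a known small $\varepsilon>0$, the optimal value of $E(\varepsilon)$ has order $\varepsilon\ln(1/\varepsilon)$.*

**Remark 4.** The noise used against exactly convergent controllers in these proofs tends to zero along the trajectory, yet leaves a permanent error. Hence $\varepsilon$ cannot be replaced by $\limsup|\nu_k|$ in the definition of gain. Estimate (4) concerns the initialized controller. It is not a claim of input-to-state stability from arbitrary controller states.

**Remark 5.** A team of $N$ vehicles with shared measurements obeys the same law, with $\Lambda(Nk)$ in place of $\Lambda(k)$. For the lower bound, list the samples of the team consecutively. For the upper bound, divide each poll and each local model among the vehicles. There are only $O(b)$ such batches up to stage $b$, so rounding has a negligible cost.

## 7 Examples

Call a rate $\rho_k$ and a gain $\gamma$ *compatible* if some controller guarantees $\|x_k-x^\star\|\le C(\rho_k+\gamma(\varepsilon))$ on $\mathcal F$, for all $k$ and all small $\varepsilon\ge0$.

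**Corollary 1.** *Let $c,p,\lambda,\theta>0$. In each row below, the rate and the gain are compatible if $c>c^\star$ and incompatible if $c<c^\star$.*

| Rate $\rho_k$ | Gain $\gamma(\varepsilon)$ | Threshold $c^\star$ |
|---|---|---|
| $(k+1)^{-p}$ | $\varepsilon\,(\ln(1/\varepsilon))^{1+c}$ | $p$ |
| $e^{-\lambda k}$ | $\varepsilon\exp\big(c\sqrt{\ln(1/\varepsilon)}\big)$ | $\sqrt{2n\lambda}$ |
| $e^{-\lambda k^\theta}$ | $\varepsilon\exp\big(c(\ln(1/\varepsilon))^{\theta/(1+\theta)}\big)$ | $\big(\lambda n^\theta(1+\theta)^\theta\big)^{1/(1+\theta)}$ |

*Proof.* For $a(s)=1+c\ln s$, relation (1) gives $\Lambda(k)\sim c\ln k$. For $a(s)=cs^{\theta/(1+\theta)}$, it gives $\Lambda(k)\sim c^{1+\theta}\big(k/(n(1+\theta))\big)^\theta$. Apply Theorems 1 and 2. In the last two rows, an arbitrarily small change of $c$ absorbs the factor $\ln(1/\varepsilon)$ in $\gamma_a$. $\square$

## 8 Conclusion

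For analytic costs with quadratic growth and known bounds, a trade-off of the kind identified by Melis et al. (2019) holds for all deterministic sampled-data controllers. Exact convergence and robustness can coexist, and relation (1) gives the speed that each regular gain permits. The results are asymptotic, and the constant in (4) has not been optimized. Degenerate minima, finite smoothness, profiles of index one and randomized controllers are not treated here.

## Appendix

### Proof of Theorem 1

Constants $C$ do not depend on $f$, the noise or the stage. We choose $r_0$ small, then $b_0$ large, then $\varepsilon_0>0$ small. All positions lie in a fixed ball whatever the measurements, so (4) is immediate for $\varepsilon>\varepsilon_0$. Assume $\varepsilon\le\varepsilon_0$ and write $\gamma=\gamma_a(\varepsilon)$. Then $\varepsilon\le\gamma\le\varepsilon^{2/3}$.

*Step 1: the schedule.* Put $N_b:=\sum_{i=b-q}^bm_i$ and $A_b:=2^qN_b/\Delta_b$. For fixed $i$,
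$$m_{b-i}\sim(1-\chi^{-1})\chi^{-i}t_b,\qquad\ln\frac1{K\Delta_{b-i}}\sim(1-\zeta)\chi^{-i\theta}\ell(t_b).$$
By (2), it follows that
$$\ln(1/\delta_b)\sim\Gamma S(t_b).\tag{5}$$
Hence $A_b\delta_b\to0$, and for $b\ge b_0$ we may assume
$$A_{b-1}\le A_b,\quad\delta_b\le\tfrac12\delta_{b-1},\quad\delta_{b-1}\le\Delta_b^5,\quad\Delta_{b-1}^3\le\Delta_b^2,\tag{6}$$
$$2N_b\Delta_i\le\Delta_{i-1}\qquad(b-q<i\le b).\tag{7}$$
The last inequality in (6) uses $\chi^\theta<3/2$. Condition (7) is empty if $\beta=0$. If $\beta>0$, it holds because $\ln(\Delta_{i-1}/\Delta_i)=t_b^{\theta+o(1)}$, while $N_b=O(t_b)$.

For $\varepsilon>0$, let $b_\varepsilon$ be the first $b\ge b_1$ with $\delta_b\le\varepsilon$, and put $s=\ln(1/\varepsilon)$. For $b=b_\varepsilon$ and $\varepsilon\to0$,
$$s>\ln(1/\delta_{b-1})\sim\Gamma\chi^{-1-\theta}S(t_b).$$
Thus $N_b=o(s)$. Moreover, (3) and regular variation give $a(s)\ge(1-\zeta)\ell(t_b)$ for small $\varepsilon$. Therefore
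$$\varepsilon A_{b_\varepsilon}\le\gamma.\tag{8}$$

*Step 2: the anchors.* Interpolation on $c+\sigma Y$ reproduces the Taylor polynomial of degree five. The gradient and Hessian of the interpolant therefore have errors at most $C(\sigma^5+\varepsilon/\sigma)$ and $C(\sigma^4+\varepsilon/\sigma^2)$, respectively.

Raising the eigenvalues is the Frobenius projection onto $\{H\succeq\mu I\}$, a convex set that contains $\nabla^2f(x^\star)$. With $d=\|c-x^\star\|$, we also have $\nabla f(c)=\nabla^2f(x^\star)(c-x^\star)+O(d^2)$. Hence, for any vector $g$,
$$\|c-H(c,\sigma)^{-1}g-x^\star\|\le C\|g-\nabla f(c)\|+Cd\,(d+\sigma^4+\varepsilon/\sigma^2).\tag{9}$$

Let $c_l,r_l$ be the successive values of $c,r$. The initial search gives $\frac\mu2\|c_0-x^\star\|^2\le\frac\mu4r_0^2+2\varepsilon$, so $\|c_0-x^\star\|\le r_0$.

Suppose that $\|c_l-x^\star\|\le r_l$ and $\varepsilon\le r_l^{3/2}$. Then (9) bounds the error of the Newton point by $Cr_l^{5/4}\le r_{l+1}$. Projection onto a ball containing $x^\star$ does not increase this error.

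In all cases $\|c_{l+1}-c_l\|\le r_l$ and $r_{l+1}\le r_l/2$. Let $\bar c$ be the last anchor, or the limit of the anchors if the algorithm never stops. Considering the first $l$ with $r_l<\varepsilon^{2/3}$, if there is one, we obtain for all $l$
$$\|c_l-\bar c\|\le2r_l,\qquad\|c_l-x^\star\|\le r_l+3\varepsilon^{2/3}.\tag{10}$$
From now on, $d:=\|\bar c-x^\star\|\le3r_0$. Since $r_0$ is small,
$$\tfrac\mu2d\le\|\nabla f(\bar c)\|\le2K^2d.\tag{11}$$

*Step 3: the polls.* The nodes used in $D_b$ are the zeros of
$$\omega(p):=\prod_{i=b-q}^bT_{m_i}(p/\Delta_i).$$
A node of poll $i$ has modulus between $\Delta_i/m_i$ and $\Delta_i$, so the zeros are simple by (7). The polynomial $\omega$ is even and $|\omega(0)|=1$. By the Lagrange formula, the weight of a node $p$ in the derivative at zero has modulus $1/(p^2|\omega'(p)|)$.

Let $p$ belong to poll $i$. The factors of $\omega$ satisfy the following bounds at $p$.

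- The factor of index $i$ has derivative of modulus at least $m_i/\Delta_i$.
- A factor of index $i'>i$ has modulus at least $1$, since $|p|\ge\Delta_{i'}$.
- A factor of index $i'<i$ has modulus $|\cos(m_{i'}\arcsin(p/\Delta_{i'}))|\ge1/2$, by (7).

For even $m$, the inverse squares of the zeros of $T_m$ sum to $-T_m''(0)/T_m(0)=m^2$. The moduli of all the weights therefore sum to at most $2^q\sum_im_i/\Delta_i\le A_b$.

Consider exact values of $p\mapsto f(\bar c+pe_i)$. Since $\omega'(0)=0$, the differentiation error is, up to sign, the product of the nodes times a divided difference of order $N_b+1$. By (A1), its modulus is at most $\delta_b/2$.

By (10), the anchors of the polls $b-q,\dots,b$ lie within $2\delta_b^2$ of $\bar c$. The measurements thus differ from those exact values by at most $\varepsilon+C\delta_b^2$. Since $A_b\delta_b\to0$,
$$\|D_b-\nabla f(\bar c)\|_\infty\le\delta_b+\varepsilon A_b.\tag{12}$$

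The projection $P$ onto an interval $I$ satisfies $|P(y)-z|\le\max\{|y-z|,\operatorname{dist}(z,I)\}$. As $A_b$ is nondecreasing, induction shows that (12) also holds with $g_b$ in place of $D_b$. Moreover, $\|g_b-g_{b'}\|_\infty\le2\delta_{b'}$ for $b\ge b'$.

If $\varepsilon=0$ or $b\le b_\varepsilon$, use the bound at stage $b$. Otherwise use it at stage $b_\varepsilon$. Together with (8), this gives
$$\|g_b-\nabla f(\bar c)\|_\infty\le\delta_b+4\gamma.\tag{13}$$

*Step 4: the sample points.* There are boundedly many samples up to stage $b_1$, and the constant in (4) covers them. If a stage $b>b_1$ is reached, then $\|g_{b-1}\|_\infty\le\Delta_{b-1}^3$. By (6), (11) and (13),
$$d\le C(\Delta_b^2+\gamma).\tag{14}$$
Throughout this stage, $r\le\delta_{b-1}^2\le\Delta_b^{10}$. All its sample points therefore lie within $2\Delta_b$ of $\bar c$, and hence within $C(\Delta_b+\gamma)$ of $x^\star$.

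By the end of stage $b$, the polls have used $nt_b+O(b)$ samples. The number of local models is $O(\ln\ln(1/\delta_{b+q}))=O(b)$. A sample of stage $b$ thus has index $k\le(1+o(1))nt_b$, and consequently $\Delta_b\le Ce^{-(1-\eta)\Lambda(k)}$. This proves (4) until the system moves to its resting point.

*Step 5: the resting point.* Suppose that the algorithm stops at stage $b$, so that $c=\bar c$. By (10), $d\le\delta_b+3\varepsilon^{2/3}$. Then (11) and (13) give
$$\Delta_b^3<\|g_b\|_\infty\le C(\delta_b+\varepsilon^{2/3}).$$
Since $\delta_b\le\Delta_b^5$, we get $\Delta_b^3\le C\varepsilon^{2/3}$. In particular $\varepsilon>0$, and $b>b_1$ because $\varepsilon_0$ is small. It follows that
$$\delta_b\le C\varepsilon,\qquad d\le C\varepsilon^{2/3},\qquad d(d+\Delta_b^4)\le C\varepsilon,\qquad\|g_b-\nabla f(\bar c)\|\le C\gamma.$$

If $\varepsilon\le\Delta_b^2$, then $d\varepsilon/\Delta_b^2\le C\gamma$ by (14), and (9) bounds the final error by $C\gamma$. If $\varepsilon>\Delta_b^2$, then $d\le C\gamma$ by (14), so $\|g_b\|\le C\gamma$. The same bound then follows from $\|H^{-1}\|\le1/\mu$. The final projection does not increase the error. $\square$

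### Proof of Theorem 2

Let $z_0,z_1,\dots$ lie in the unit ball of $\mathbb R^n$ and tend to zero. Terms with different indices are regarded as different points. Fix $\eta\in(0,1)$ and put $\kappa:=\eta/n$.

For a basis $B$ of vectors in the unit ball and $v\in B$, let $v^*$ be the linear form giving the coordinate along $v$. Define
$$\omega(B):=\max_{v\in B}\|v^*\|,\qquad\operatorname{pr}(B):=\ln\omega(B)+\kappa\ln\frac1{|\det B|}.$$
We call $\operatorname{pr}(B)$ the *price* of $B$. Both of its terms are nonnegative, and $\|v\|\ge1/\omega(B)$ for every $v\in B$.

A *packing* of size $j$ is a family of $j$ disjoint bases, and its price is the sum of their prices. Let $F_j$ be the infimum of the prices of packings of size $j$ formed from the $z_k$, with $F_0=0$.

**Lemma 1.** *There is $C=C(n,\eta)\ge1$ with the following property. If $j\ge1$, $u>0$ and $F_{j-1}<\infty$, then at least one of the following holds.*

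*(a) $F_j\le F_{j-1}+(1+\eta)u$, and at least $nj$ of the $z_k$ have norm at least $e^{-(1+\eta)u}$.*

*(b) There is a polynomial $h$ of degree at most $9j$, with $h(0)=0$ and $\|\nabla h(0)\|=1$, such that*
$$\sup_k|h(z_k)|\le\frac{Ce^{-u}}j,\qquad|h|_1\le C^j\exp\big(F_{j-1}+(8\eta j+10)u\big).$$

*Proof.* Add $j$ auxiliary copies of each vector $e^{-u}e_i$ to the available points. A bound on the price leaves only finitely many usable points. Hence there is a packing $\mathcal P=\{B_1,\dots,B_j\}$ of least price, say $F$.

The auxiliary basis has price $(1+\eta)u$. It can be appended to any packing of $j-1$ original bases, and it can replace any $B_i$. Therefore
$$F\le F_{j-1}+(1+\eta)u,\qquad\omega(B_i)\le e^{(1+\eta)u}.\tag{15}$$
If $\mathcal P$ uses no auxiliary point, (a) holds. Otherwise, let $\psi$ be the coordinate form of an auxiliary point used in $\mathcal P$, so that $\|\psi\|\ge e^u$. We prove (b).

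*Exchanges.* An exchange replaces a point $v$ of one basis by a point $y$ unused in the packing. Its *pivot* is $|v^*(y)|$, which must be positive. The modulus of the determinant is multiplied by the pivot. The new coordinate forms of that basis are
$$y^*=\frac{v^*}{v^*(y)},\qquad w^*_{\rm new}=w^*-w^*(y)\,y^*\quad(w\ne v).\tag{16}$$
If the coordinates of $y$ are bounded by $M\ge1$ and the pivot is at least $\vartheta$, then $\omega$ grows by a factor of at most $1+M/\vartheta$.

A *$(d,\vartheta)$-chain* is a sequence $\mathcal P=\mathcal P_0,\dots,\mathcal P_l$, with $l\le d$, obtained by exchanges with pivots at least $\vartheta\in(0,1]$. We claim that there is $M(d,\vartheta)\ge1$, otherwise depending only on $n$ and $\eta$, with the following property:

> If $z$ is unused in $\mathcal P_l$, then every coordinate form of every $\mathcal P_i$ has modulus at most $M(d,\vartheta)$ at $z$.

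To see this, consider a packing of price at most $F+X$. Suppose that the largest coordinate of an unused point in one of its bases has modulus $c\ge1$. Exchanging at that coordinate changes the price by at most $\ln2-\kappa\ln c$. Minimality of $F$ gives $c\le(2e^X)^{1/\kappa}$. Any exchange with pivot at least $\vartheta$ therefore raises the price by at most
$$\ln\big(1+(2e^X)^{1/\kappa}/\vartheta\big)+\kappa\ln(1/\vartheta).$$
Start from $X=0$ and iterate at most $d$ times. This gives a common bound $M'$ for the coordinates, in each $\mathcal P_i$, of the points unused in $\mathcal P_i$. Reading (16) backwards, the bound at $z$ grows by a factor of at most $1+M'$ per exchange. The claim follows with $M(d,\vartheta)=(1+M')^{d+1}$.

*Layers.* Define recursively
$$\vartheta_0:=1,\qquad M_d:=M(d,\vartheta_d),\qquad\vartheta_{d+1}:=\min\Big\{\vartheta_d,\frac{\eta}{n(d+1)M_d}\Big\}.$$
Let $U_d$ be the set of points unused at the end of some $(d,\vartheta_d)$-chain. These sets increase with $d$, and only $nj$ points lie outside $U_0$. We can therefore fix $d<\lceil n/\eta\rceil$ with
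$$|U_{d+1}\setminus U_d|\le\eta j.$$
For the coordinate forms of $\mathcal P$, we claim that
$$|v^*(z)|\le\eta/n\qquad(z\in U_d,\ v\notin U_{d+1}).\tag{17}$$

Take a $(d,\vartheta_d)$-chain $\mathcal P_0,\dots,\mathcal P_l$ that leaves $z$ unused. The point $v$ is used in every $\mathcal P_i$. Its coordinate form in $\mathcal P_i$ has modulus less than $\vartheta_{d+1}$ at every point unused in $\mathcal P_i$, since otherwise one more exchange would put $v$ in $U_{d+1}$.

This applies to $z$ in $\mathcal P_l$, and to each entering point just before its exchange. Reading (16) backwards gives $|v^*(z)|\le\vartheta_{d+1}(1+dM_d)\le\eta/n$, which is (17).

*The polynomial.* Define linear forms and a seminorm by
$$L_i:=\sum_{v\in B_i\setminus U_{d+1}}v^*,\qquad N(x):=\max\Big\{\frac{|L_1(x)|}\eta,\dots,\frac{|L_j(x)|}\eta,\frac{|\psi(x)|}{M_d}\Big\}.$$
By (17) and the definition of $M_d$, we have $N\le1$ on $U_d$. Every point outside $U_{d+1}$ is a zero of some $1-L_i$.

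Let $W$ be the set of $z\in U_{d+1}$ with $N(z)>1$, so that $|W|\le\eta j$. For $z\in W$, take a form attaining the maximum in $N(z)$ and divide it by its value at $z$. The resulting form $\psi_z$ satisfies $\psi_z(z)=1$ and $|\psi_z|\le N$.

Let $m$ be the least odd integer not smaller than $\eta j$, and set
$$h:=\frac{M_d}{m\|\psi\|}\,T_m\Big(\frac\psi{M_d}\Big)\Big(1+\frac1m\sum_{i=1}^jL_i\Big)^m\prod_{i=1}^j(1-L_i)\prod_{z\in W}(1-\psi_z^2).$$
Then $h(0)=0$ and $\|\nabla h(0)\|=1$. Moreover, $h$ vanishes at every $z_k$ with $N(z_k)>1$.

Where $N\le1$, the $m$ factors $1+\frac1m\sum L_i$ and the $j$ factors $1-L_i$ are nonnegative and have arithmetic mean one. Their product is therefore at most one. The Chebyshev factor and the last product also have modulus at most one there. Hence
$$\sup_k|h(z_k)|\le\frac{M_d}{m\|\psi\|}\le\frac{M_de^{-u}}{\eta j}.$$

Finally, $\prod_i|1-L_i|_1\le C^j\prod_i\omega(B_i)\le C^je^F$. The other factors have total degree at most $2m+2\eta j\le4\eta j+4$. By (15), the linear forms in them have norm at most $Ce^{2u}$. Thus $\deg h\le9j$ and, after enlarging $C$,
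$$|h|_1\le C^j\exp\big(F+(8\eta j+8)u\big).$$
Together with (15), this proves (b). $\square$

Now fix a controller with $E(0)=0$ and an interior cost $f$. Let $x_k\to x^\star$ be the noise-free trajectory. Choose $Z\ge1$ so that the points $z_k:=(x_k-x^\star)/Z$ lie in the unit ball.

**Lemma 2.** *There is $C_f\ge1$ with the following property. Let $h$ be a polynomial of degree at most $D$, where $D\ge1$, with $\|\nabla h(0)\|=1$ and $\sup_k|h(z_k)|\le w$ for some $w>0$. If $\varepsilon|h|_1/w\le C_f^{-D}$, then $E(\varepsilon)\ge\varepsilon/(C_fw)$.*

*Proof.* We first show that $f+g\in\mathcal F$ whenever $|\partial_v^jg|\le\vartheta j!$ for all unit $v$ and all $j\ge1$, with $\vartheta$ small enough. Assumption (A1) holds if $\vartheta\le K^2-K'^2$.

For (A2), note that $f+g$ is $\mu$-strongly convex on a fixed ball around $x^\star$ when $\vartheta$ is small. With $d=\|x-x^\star\|$, we also have
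$$(f+g)(x)-(f+g)(x^\star)\ge\tfrac{\mu'}2d^2-\vartheta d.$$
A global minimizer of $f+g$ thus lies within $2\vartheta/\mu'$ of $x^\star$. Inside the fixed ball, (A2) follows from strong convexity. Outside it, the right-hand side above is at least $\frac\mu2(d+2\vartheta/\mu')^2$ for small $\vartheta$, which again gives (A2).

Now take
$$g(x):=\frac\varepsilon w\,h(z)\exp\Big(-D\sum_{i=1}^n(e_i^Tz)^2\Big),\qquad z=\frac{x-x^\star}Z.$$
For complex $x$ with $\|\operatorname{Im}x\|\le1$, put $t=\|\operatorname{Re}z\|$. Then
$$|g(x)|\le\frac{\varepsilon|h|_1}w\big((2+t)e^{1-t^2}\big)^D\le(9/C_f)^D.$$
By Cauchy's estimates, $f+g\in\mathcal F$ if $C_f$ is large.

Apply the controller to $f+g$, with noise $\nu_k=-g(x_k)$. This noise is bounded by $\varepsilon$. By induction, the measurements and the positions are those of the noise-free run on $f$, so the positions converge to $x^\star$.

However, $\|\nabla(f+g)(x^\star)\|=\varepsilon/(Zw)$, and $\nabla(f+g)$ is $2K^2$-Lipschitz. The minimizer of $f+g$ is therefore at distance at least $\varepsilon/(2K^2Zw)$ from $x^\star$. $\square$

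We now prove Theorem 2. Fix $\zeta>0$. Since $\beta<1$, every sufficiently small $\eta>0$ satisfies
$$Q^\beta<1+\zeta,\qquad\text{where }Q:=(1+\zeta)\big(1+10(1+\theta)\eta\big).$$
Put $u_j:=(1+\zeta)\ell(j+J)$, with $J$ large. We show by induction that Lemma 1(a) holds for every $j\ge1$, with $u=u_j$.

If it holds for all smaller indices, then $F_{j-1}\le(1+\eta)\sum_{i<j}u_i$. Suppose that it fails at $j$, and let $h$ be given by Lemma 1(b). Lemma 2 applies with $w=Ce^{-u_j}/j$ and $\varepsilon=e^{-s_j}$, where
$$s_j:=(1+\eta)\sum_{i<j}u_i+(8\eta j+11)u_j+C'j$$
and $C'$ is independent of $j$ and $J$.

We have $\sum_{i<j}\ell(i+J)\le S(j+J)$. By (2), for large $J$ and all $j\ge1$,
$$\ell(J)\le s_j\le QS(j+J),\qquad s_j\le22\,ju_j.$$
In particular, $\varepsilon$ is small enough for the gain bound to apply. Thus
$$\frac{je^{u_j}}{CC_f}\le\frac{E(\varepsilon)}\varepsilon\le C''s_je^{a(s_j)}.$$
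Taking logarithms gives
$$(1+\zeta)\ell(j+J)\le a\big(QS(j+J)\big)+\ln u_j+O(1)=\big(Q^\beta+o(1)\big)\ell(j+J).$$
Here $o(1)$ tends to zero as $J\to\infty$, uniformly in $j$. For large $J$ this contradicts $Q^\beta<1+\zeta$, which completes the induction.

Given $k$, take $j=\lceil(k+1)/n\rceil$. One of the $nj$ points in Lemma 1(a) has index at least $k$. Hence
$$\sup_{i\ge k}\|x_i-x^\star\|\ge\exp\big(-(1+\eta)(1+\zeta)\ell(j+J)\big).$$
Since $\ell(j+J)\sim\Lambda(k)$, and $\zeta$ and $\eta$ can be taken arbitrarily small, the theorem follows. $\square$

### Proof of Theorem 3

Write $s=\ln(1/\varepsilon)$.

*Sufficiency.* Suppose that $\gamma(\varepsilon)/(\varepsilon s)\to\infty$. Choose a positive, nondecreasing, unbounded $C^1$ function $a$ growing so slowly that $sa'(s)\le1$ and $\gamma_a\le\gamma$ near zero. It is a profile with $\beta=0$, and Theorem 1 applies.

*Necessity.* Let $E(0)=0$, and use the notation of Lemma 2. Fix $\rho\in(0,1)$. For odd $m$, define
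$$P(z):=\prod_{\|z_k\|>\rho}\Big(1-\frac{(z_k^Tz)^2}{\|z_k\|^4}\Big),\qquad h(z):=\frac\rho m\,T_m\Big(\frac{e_1^Tz}\rho\Big)P(z).$$
The product is finite. We have $\|\nabla h(0)\|=1$ and $|h(z_k)|\le w:=\rho/m$ for all $k$. Moreover, $|h|_1/w\le(3/\rho)^m|P|_1$. Lemma 2 therefore applies with an odd $m\sim s/\ln(3C_f/\rho)$, and it gives
$$\liminf_{\varepsilon\downarrow0}\frac{E(\varepsilon)}{\varepsilon s}\ge\frac1{C_f\,\rho\ln(3C_f/\rho)}.$$
Let $\rho\to0$.

*Known noise level.* Run the initial search, and then the anchor iteration until $r\le\varepsilon^{2/3}$. By (10), the anchor is within $4\varepsilon^{2/3}$ of $x^\star$. Poll once, with $\Delta=1/(eK)$ and an even order $m\in[s,s+2]$. The interpolation estimates in the proof of Theorem 1, with $q=0$, give the gradient with error $O(Ke^{-m}+\varepsilon m/\Delta)=O(\varepsilon s)$. By (9), one correction with $\sigma=\varepsilon^{1/6}$ leaves an error $O(\varepsilon s)$.

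Conversely, let $f$ be interior and put $g(x):=\varepsilon\sin\big(\frac s2e_1^T(x-x^\star)\big)$. Then $|\partial_v^jg|\le\varepsilon(s/2)^j\le\sqrt\varepsilon\,j!$, so $f+g\in\mathcal F$ for small $\varepsilon$. The costs $f$ and $f+g$ can produce identical measurements under noise bounded by $\varepsilon$. Their minimizers are at least $\varepsilon s/(4K^2)$ apart. Hence every controller has $E(\varepsilon)\ge\varepsilon s/(8K^2)$. $\square$
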